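# Randomized Merging Algorithm for Cooperative Data Exchange in Time Almost Linear in the Total Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative data exchange (CDE), $K$ clients holding uncoded packets of equal size broadcast over error-free links until each has all $L$ packets. Suppose that the packets missing at each client are listed, and let $N\le K(L+1)$ be $K$ plus the total length of these lists. We give a randomized algorithm that runs in $N^{1+o(1)}$ time and, with high probability, returns the exact minimum sum-rate and a rate vector attaining it, with or without packet-splitting. The exponent is optimal. In the same time it finds the whole hierarchy of merged coalitions, known as the principal sequence of partitions. It also finds a cheapest integer rate vector for polynomially bounded nonnegative integer transmission costs. The submodular methods in the literature solve about $K$ minimization problems, each of which can involve the whole system.

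## I. Introduction

After a wireless broadcast, nearby clients are usually left with different gaps in the same file. They can fill these gaps without the base station by broadcasting linear combinations of their packets to each other. This is cooperative data exchange (CDE), introduced in [1]. Before the exchange starts, someone has to decide how many times each client transmits. The basic goal is to minimize the total, called the *sum-rate*.

The problem is solvable in polynomial time by repeated rank computations [2] or by submodular function minimization (SFM) [3], [4]. Both are expensive in large systems. Ding, Kennedy and Sadeghi [5] therefore proposed an iterative merging (IM) algorithm, which raises an estimate of the sum-rate and merges clients into coalitions from the bottom up. It is fast in their experiments, but it searches for coalitions by enumeration. Later work computes the minimum sum-rate and the whole hierarchy of coalitions at the cost of $O(K)$ SFM calls [6], and uses the hierarchy to plan local recovery in stages [7].

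For packets, each SFM call is a maximum flow. With almost-linear flow algorithms [8], [9], these methods take $K\cdot(KL)^{1+o(1)}$ time. To our knowledge, this is the best bound they provide when each client holds, and misses, a constant fraction of the packets. The extra factor $K$ was recently removed for graphs, that is, when each packet has at most two holders. This is due to Chandrasekaran and Sagar [10], building on [11] and improving on [12]. In CDE, however, a packet may have any number of holders.

In this paper, we show that bottom-up merging can be carried out exactly, with high probability, in $N^{1+o(1)}$ time for every distribution of the packets. Here $N$ is $K$ plus the number of pairs (client, missing packet). For $K\approx L$, the bound drops from cubic to almost quadratic. Our sampled merging (SM) algorithm rests on two facts.

- A coalition with a small total rate consists of clients with nearly equal lists. A coalition with a large total rate is easy to hit by sampling. So candidates for all coalitions can be found with flow networks of near-linear total size.
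- Candidates cannot simply be merged. But if disjoint candidates cover many clients, then many true merges follow soon after. So, with few exceptions, the candidates form a much smaller system that can be solved recursively.

The first step adapts the sampling and kernelization that Li et al. [13] developed for vertex connectivity. We also use random ball carving [14] and a classical restrict-and-contract recursion [15], [10].

## II. System Model and Problem Statement

Let $\mathcal K=\{1,\dots,K\}$, with $K\ge2$, be the client set and $\mathcal P$ a set of $L$ independent packets of equal size. Client $j$ holds $\mathcal H_j\subseteq\mathcal P$, and its *want-set* is $\mathcal M_j=\mathcal P\setminus\mathcal H_j$. For nonempty $X\subseteq\mathcal K$, let $\mathcal M_X=\bigcap_{j\in X}\mathcal M_j$. Every packet has a holder, so $\mathcal M_{\mathcal K}=\emptyset$. All clients hear every transmission.

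Let $r_j$ be the number of transmissions of client $j$, and write $r_X=\sum_{j\in X}r_j$. Over a sufficiently large field, linear coding lets every client recover $\mathcal P$ if and only if [3]

$$r_X\ge|\mathcal M_{\mathcal K\setminus X}|\qquad\text{for all }\emptyset\ne X\subsetneq\mathcal K. \tag{1}$$

We call a vector satisfying (1) a *strategy*. It must be integral without packet-splitting and may be rational with it. The problem is to find a strategy of minimum sum-rate $r_{\mathcal K}$. As in [5], encoding and decoding are not part of this problem.

The input consists of the want-sets as sorted lists. Its size is

$$N=K+\sum_{j\in\mathcal K}|\mathcal M_j|.$$

Time is measured on a word RAM whose words hold a packet index or an $O(\log N)$-bit integer. The notation $\tilde O$ hides powers of $\log N$.

*Example II.1.* The four-client system of [5] has $\mathcal M_1=\{2,5\}$, $\mathcal M_2=\{4,6,7\}$, $\mathcal M_3=\{2,3,4,7\}$ and $\mathcal M_4=\{1,2,4,7\}$. Here $N=17$.

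## III. Minimum Sum-rate Strategy

This section fixes notation and recalls known facts [4], [6], [16], [17]. Their short proofs are in Appendices A and B.

Let $v_\alpha(X)=\alpha-|\mathcal M_X|$. For a vector with $r_{\mathcal K}=\alpha$, condition (1) says that $r_X\le v_\alpha(X)$ for all nonempty $X$. Define

$$\alpha^\circ=\max_{\mathcal W}\frac{\sum_{X\in\mathcal W}|\mathcal M_X|}{|\mathcal W|-1},\qquad \alpha^*=\lceil\alpha^\circ\rceil, \tag{2}$$

where $\mathcal W$ ranges over partitions of $\mathcal K$ into at least two blocks. Let $F_\alpha(i)$ be the minimum of $\sum_{X\in\mathcal W}v_\alpha(X)$ over all partitions of $[i]=\{1,\dots,i\}$, with $F_\alpha(0)=0$.

**Proposition III.1.** *No strategy has sum-rate below $\alpha^\circ$. For $\alpha\ge\alpha^\circ$,*

$$r_i=F_\alpha(i)-F_\alpha(i-1) \tag{3}$$

*is a strategy of sum-rate $\alpha$, integral if $\alpha$ is. If $w_1\le\dots\le w_K$, it minimizes $\sum_jw_jr_j$ among strategies of sum-rate $\alpha$.*

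Thus $\alpha^\circ$ and $\alpha^*$ are the minimum sum-rates with and without packet-splitting.

To describe merging, call any finite set $V$ of members with want-sets a *system*. We do not require $\mathcal M_V=\emptyset$. Its size is $\|V\|=\sum_{j\in V}(1+|\mathcal M_j|)$. Every subset of $V$ is a system. For a partition $\mathcal Q$ of $V$, the *merged system* $V/\mathcal Q$ has one member with want-set $\mathcal M_X$ for each $X\in\mathcal Q$. All systems below have size at most $N$.

For nonempty $X\subseteq V$, put $y_j=\alpha-|\mathcal M_j|$ and $y_X=\sum_{j\in X}y_j$. The *gain* of $X$ is

$$g_\alpha(X)=y_X-v_\alpha(X)=\alpha(|X|-1)-\sum_{j\in X}|\mathcal M_j|+|\mathcal M_X|. \tag{4}$$

This is $-\xi_\alpha$ in the notation of [5]. Singletons have gain zero. A partition minimizes $\sum v_\alpha(X)$ exactly when it maximizes the total gain.

Call $X$ *$\alpha$-cohesive* if its gain strictly exceeds the total gain of every partition of $X$ into two or more blocks. This depends only on the members of $X$. Singletons are cohesive, and larger cohesive sets have positive gain.

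**Proposition III.2.** *Let $V$ be a system.*

*(a) The maximal $\alpha$-cohesive sets form a partition $\mathcal W_\alpha(V)$. It has maximum total gain and refines every other such partition.*

*(b) An $\alpha$-cohesive set $X$ is cohesive at every larger parameter. If $S$ meets $X$ but does not contain it, then $g_\alpha(S\cup X)>g_\alpha(S)$.*

*(c) If all blocks of $\mathcal Q$ are $\alpha$-cohesive, then expanding the merged members turns $\mathcal W_\alpha(V/\mathcal Q)$ into $\mathcal W_\alpha(V)$.*

The partitions $\mathcal W_\alpha(V)$ become coarser as $\alpha$ grows. They form the principal sequence of partitions [16]. We store them in a *merging tree*: a tree on $V$ with labelled links, such that the links with label less than $\alpha$ have $\mathcal W_\alpha(V)$ as their connected components. By (2), $\mathcal K$ is cohesive exactly when $\alpha>\alpha^\circ$. So $\alpha^\circ$ is the largest label in a merging tree of $\mathcal K$.

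We say that $V$ is *settled at $\alpha$* if no subset has positive gain, or equivalently if $\mathcal W_\alpha(V)$ consists of singletons. Every system is settled at $0$. By (c), $V/\mathcal W_\alpha(V)$ is settled at $\alpha$.

## IV. Obstacles in Iterative Merging Algorithm

The IM algorithm looks for a set of positive gain among the pairs, then among the triples, and so on. This can take exponential time.

*Example IV.1.* Take $K=2a$ clients with disjoint want-sets of size $a\ge3$. Then $\alpha^*=a+1$, and $g_{\alpha^*}(X)=|X|-a-1$ for $|X|\ge2$. Even when started at $\alpha^*$, the search inspects more than $\binom{2a}{a}$ sets before its first merge.

A maximum flow finds a set of largest gain containing a given client. But trying every client is too slow, and the set found may be the wrong one to merge.

*Example IV.2.* Let $\mathcal M_1=\mathcal M_2$ and $\mathcal M_3=\mathcal M_4$ be two disjoint sets of four packets. At $\alpha=7$, the unique set of largest gain is $\mathcal K$, with gain $5$. However, $\{1,2\}$ and $\{3,4\}$ have total gain $6$. Merging $\mathcal K$ would suggest that seven transmissions suffice, although eight are needed.

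## V. Sampled Merging Scheduling Method

We use flows to enclose the true coalitions, and we merge only when the parameter interval is too short for an error like that in Example IV.2.

Let $\delta$ be the largest power of two not exceeding $N^{-2}$, and let $\Gamma=\lceil\log_2(20N)\rceil$. Let $\rho=\lceil5c_0\ln N\rceil$ for a constant $c_0$ chosen later. In Algorithms 1 and 2, $A$ is a power of two with $2\le A\le4N$, and all want-sets have fewer than $A$ packets.

### A. Finding Merge Candidates

Give the members the metric $d(i,j)=|\mathcal M_i\triangle\mathcal M_j|$.

**Proposition V.1.** *If $X$ is $\alpha$-cohesive and $|X|\ge2$, then every $j\in X$ satisfies*

$$y_j>0\qquad\text{and}\qquad|\mathcal M_j\setminus\mathcal M_X|<y_X.$$

*Hence $X$ has diameter less than $2y_X$. If $y_X\le1$, its members have identical want-sets.*

*Proof.* Splitting off $j$ lowers the gain, so

$$0<g_\alpha(X)-g_\alpha(X\setminus\{j\})=y_j-\big(|\mathcal M_{X\setminus\{j\}}|-|\mathcal M_X|\big)\le y_j.$$

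Also, by (4),

$$g_\alpha(X)=y_X-y_j-|\mathcal M_j\setminus\mathcal M_X|. \tag{5}$$

Since the gain is positive, the second inequality follows. Finally, $\mathcal M_j\setminus\mathcal M_i\subseteq\mathcal M_j\setminus\mathcal M_X$ for all $i,j\in X$. ∎

To find sets with $y_X\approx\kappa$, we therefore sample about $A/\kappa$ roots. Around each root, we keep only about $\kappa$ packets per member.

**Algorithm 1: FindCand$(V,\alpha)$**, where $\alpha\in[0,A]$ is a multiple of $\delta$.

1. Let $V_+=\{j:y_j>0\}$. If it is empty, return nothing. If $g_\alpha(V_+)>0$, return the single family $\{V_+\}$.
2. Group $V_+$ by identical want-sets. The groups with at least two members form the first family.
3. For each $\kappa=1,2,4,\dots,A/2$, run $\rho$ independent trials. Each trial produces one family, as follows.
   - (a) Independently make each $j\in V_+$ a *root* with probability $\min(1,y_j/\kappa)$. Independently give each root $t$ an integer $G_t\ge1$ with $\Pr[G_t=i]=2^{-i}$. Abandon the trial if there are more than $20A/\kappa$ roots or some $G_t>\Gamma$.
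   - (b) Go through all roots in a fixed order. The *cluster* created by $t$ consists of the still unassigned members of $V_+$ within distance $4\kappa G_t$ of $t$.
   - (c) Go through the roots again. If $t$ has not been deleted, let $C$ be the current cluster containing it. Find $S$ maximizing $g_\alpha(S)$ subject to $t\in S\subseteq C$. If $g_\alpha(S)>0$, add $S$ to the family and delete it from $C$.
4. Return all the families.

We say that a call *misses* if some nonsingleton block of $\mathcal W_\alpha(V)$ is not contained in any one returned set.

**Proposition V.2.** *FindCand returns at most $J=1+\rho\lceil\log_2(4N)\rceil$ families, each consisting of disjoint sets of positive gain. It misses with probability at most $N^{1-c_0}$. With $n=|V|$, it uses maximum flows on $\tilde O(nA)$ arcs in total, with integer capacities $N^{O(1)}$, and $\tilde O(nA)$ additional time.*

*Proof.* A group $S$ in step 2 has gain $(|S|-1)y_j>0$ for $j\in S$. The rest of the first claim holds by construction.

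*Probability of a miss.* Fix a nonsingleton block $X$. By Proposition V.1, $X\subseteq V_+$, so a call that returns in step 1 does not miss. Otherwise $g_\alpha(V_+)\le0$, which gives

$$y_{V_+}\le\alpha\le A. \tag{6}$$

If $y_X\le1$, step 2 encloses $X$. If not, consider a trial with $\kappa<y_X\le2\kappa$. Then $X$ has diameter less than $4\kappa$.

For the moment, ignore abandonment. The set $X$ contains a root with probability at least $1-e^{-y_X/\kappa}\ge1-1/e$. Fix such a choice of roots. For each root $t$, let $k_t$ be the least positive integer with $4\kappa k_t\ge\min_{j\in X}d(t,j)$. The ball of $t$ meets $X$ exactly when $G_t\ge k_t$, and it contains $X$ when $G_t\ge k_t+1$.

Some ball meets $X$. Given which root $t$ is the first whose ball does so, $G_t\ge k_t+1$ has probability $1/2$. In that event, $X$ lies in one cluster.

By (6), the expected number of roots is at most $A/\kappa$. Markov's inequality and a union bound show that the trial is abandoned with probability at most $1/20+n2^{-\Gamma}\le1/10$. So, with probability at least

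$$\frac{1-1/e}{2}-\frac1{10}>\frac15,$$

the trial is completed, $X$ lies in one cluster, and $X$ contains a root.

Assume this event. While $X$ is intact in its cluster, any maximizer $S$ meeting $X$ contains $X$, by Proposition III.2(b). Hence $X$ stays intact until it is enclosed. If it is still present when one of its roots is processed, the maximum gain is at least $g_\alpha(X)>0$, and $X$ is enclosed then.

All $\rho$ trials fail for $X$ with probability at most $(4/5)^\rho\le N^{-c_0}$. There are at most $N$ blocks, which gives the stated bound.

*Running time.* Steps 1 and 2 take $\tilde O(nA)$ time. After preprocessing of the same cost, we can list $\mathcal M_i\triangle\mathcal M_j$, or find that it has more than $R$ packets, in $O(R+1)$ time (Appendix C). Step 3(b) therefore costs $O((A/\kappa)\,n\kappa\Gamma)=O(nA\Gamma)$.

For step 3(c), identity (5), which holds for every nonempty set, gives

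$$g_\alpha(S)=y_{S\setminus\{t\}}-\Big|\bigcup_{j\in S}(\mathcal M_t\setminus\mathcal M_j)\Big|\qquad(t\in S).$$

Build a network with the following arcs:

- an arc of capacity $y_j$ from the source to each $j\in C\setminus\{t\}$;
- an arc of capacity $A+1$ from $j$ to each packet of $\mathcal M_t\setminus\mathcal M_j$;
- an arc of capacity $1$ from each packet that occurs to the sink.

By (6), no arc of the second kind is in a minimum cut. The cheapest cut avoiding these arcs and having exactly the members $S\setminus\{t\}$ on the source side has capacity $y_{C\setminus\{t\}}-g_\alpha(S)$. So a minimum cut gives a maximizer. Dividing the capacities by $\delta$ makes them integers of size $N^{O(1)}$.

A cluster has diameter at most $8\kappa\Gamma$. Each network thus has $O(n\kappa\Gamma)$ arcs and is built in $\tilde O(n\kappa)$ time. There are at most $20A/\kappa$ networks per trial and $O(\log^2N)$ trials. ∎

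### B. Sampled Merging Algorithm

We now raise $\alpha$ across an interval. If the candidates involve few members, we solve the smaller system that they form. Otherwise we halve the interval. The parameter $B\ge2$ is fixed in Section VI. All intervals arise by repeatedly halving $[0,A]$.

For $|S|\ge2$, define

$$\beta(S)=\frac{\sum_{j\in S}|\mathcal M_j|-|\mathcal M_S|}{|S|-1},\qquad\text{so that}\qquad g_\alpha(S)=(|S|-1)(\alpha-\beta(S)).$$

Merging $k$ members *with label $\beta$* means joining them by $k-1$ links labelled $\beta$ and intersecting their want-sets. A link to a merged member is attached to any one of its original members.

**Algorithm 2: Sweep$(V,[a_0,b_0])$**, where $V$ is settled at $a_0$.

Let $n$ be the initial value of $|V|$. If $n\ge2$, run Step$([a_0,b_0])$. Return the links created. The procedure Step$([a,b])$ acts on the current system $V$:

1. Run FindCand$(V,b)$. Let $U$ be the union of all returned sets.
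2. If $b-a=\delta$, merge each connected component formed by the returned sets, with label $\beta(S)$ for any returned set $S$.
3. Otherwise, if $|U|\le n/B$, run Sweep$(U,[a,b])$ on a copy of $U$ and perform its merges in $V$.
4. Otherwise, run Step on the left half of $[a,b]$ and then on the right half.

**Proposition V.3.** *Suppose that no call of FindCand misses. Then Sweep creates labels in $[a_0,b_0)$, and for every $\alpha\in[a_0,b_0]$ its links with label less than $\alpha$ have components $\mathcal W_\alpha(V)$.*

*Proof.* We prove the same statement for each Step$([a,b])$ whose current system is settled at $a$, by induction on the tree of calls.

Consider line 2. The sets with positive gain at $b$ are those with $\beta(S)\in[a,b)$. If there are none, nothing needs to be merged. Otherwise they share one value $\beta$, because distinct fractions with denominators less than $N$ differ by more than $\delta$. In particular, $\beta(Z)\ge\beta$ for every nonsingleton $Z$, and the system is settled at each $\alpha\le\beta$.

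Let $\beta<\alpha\le b$ and $\beta(S)=\beta$. A partition of $S$ into $k\ge2$ blocks has total gain at most $(|S|-k)(\alpha-\beta)<g_\alpha(S)$. So the nonsingleton $\alpha$-cohesive sets are exactly the sets with $\beta(S)=\beta$. Every returned set therefore lies in a block of $\mathcal W_\alpha=\mathcal W_b$. Every nonsingleton block also lies in a returned set, so line 2 is correct.

In line 3, $U$ is settled at $a$. By Proposition III.2(a) and (b), it contains every nonsingleton $\alpha$-cohesive set for $\alpha\le b$. Hence $\mathcal W_\alpha(U)$ and $\mathcal W_\alpha(V)$ have the same nonsingleton blocks.

In line 4, the first call leaves a system settled at the midpoint. By Proposition III.2(b) and (c), its merges do not affect the partitions at larger parameters. ∎

Sweep charges every member for a list of length $A$. The next algorithm removes this waste, since only lists of length comparable to $\alpha$ need individual attention.

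**Algorithm 3: SM$(V)$.**

1. Join the members with empty want-sets by a tree of links labelled $0$.
2. For $A=2,4,8,\dots$, ending with the first $A>2\max_j|\mathcal M_j|$:
   - (a) Form $V_A$ from the original $V$. Delete the members with $|\mathcal M_j|\ge A$, and merge those with $|\mathcal M_j|<A/4$ into one member.
   - (b) Run Sweep$(V_A,[0,A])$ and keep its links with labels in $[A/2,A)$.

**Theorem V.4.** *If no call of FindCand misses, SM returns a merging tree of $V$. Moreover, $\sum_AA|V_A|=O(\|V\|)$.*

*Proof.* For $0<\alpha\le1$, Proposition V.1 allows only members with empty want-sets to merge, and these form a cohesive set. So step 1 handles this range.

Let $\alpha\in[A/2,A]$. The deleted members have $y_j\le0$ and are singleton blocks. Any two of the members merged in step 2(a) have gain $\alpha-|\mathcal M_i\cup\mathcal M_j|>0$. By Proposition III.2(a), applied to the system of these members, their union is cohesive. Thus $\mathcal W_\alpha(V_A)$ gives $\mathcal W_\alpha(V)$, by Proposition III.2(c). The kept links with label less than $\alpha$ therefore turn $\mathcal W_{A/2}(V)$ into $\mathcal W_\alpha(V)$. At the last value of $A$ every pair has positive gain, so the tree is complete.

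Apart from at most one merged member, $V_A$ contains only members with $A/4\le|\mathcal M_j|<A$. Each member meets this condition for at most two values of $A$. The size bound follows. ∎

### C. Allocating Rates

To evaluate (3), fix $\alpha$ and an order of the clients. Let $\mathcal W^i$ be $\mathcal W_\alpha([i])$ together with the singletons $\{j\}$ for $j>i$. These partitions become coarser as $i$ grows. We find all their merges by bisection.

A *task* $(\ell,u,V)$ consists of indices $\ell<u$ and the system $V$ of those blocks of $\mathcal W^\ell$ that lie in one block $X$ of $\mathcal W^u$.

**Algorithm 4: Rates$(\alpha)$.**

1. Compute $\mathcal W^K$ with SM. For each of its blocks $X$, start the task $(0,K,X)$.
2. Process each task $(\ell,u,V)$ with $|V|\ge2$ as follows.
   - (a) If $u=\ell+1$, record that the members of $V$ merge at index $u$.
   - (b) Otherwise let $m=\lfloor(\ell+u)/2\rfloor$, and let $V'$ consist of the members contained in $[m]$. Compute $\mathcal W_\alpha(V')$ with SM, and extend it by singletons to a partition $\mathcal Q$ of $V$. Start the tasks $(\ell,m,Z)$ for $Z\in\mathcal Q$, and the task $(m,u,V/\mathcal Q)$.
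3. Replay the recorded merges in order of index to obtain all values $F_\alpha(i)$. Return (3).

**Proposition V.5.** *If all calls of SM are correct, Rates returns (3). The systems passed to SM have total size $O(N\log N)$, and the other work takes $\tilde O(N)$ time.*

*Proof.* Since $\mathcal W^m$ refines $\mathcal W^u$, the set $X\cap[m]$ is a union of blocks of $\mathcal W_\alpha([m])$. These are its maximal cohesive subsets. The members of $V'$ partition $X\cap[m]$ into cohesive sets, and the other members of $V$ are single clients beyond $m$. By Proposition III.2(c), $\mathcal Q$ describes $\mathcal W^m$ inside $X$. So the new tasks are valid, and all merges are recorded.

For the size bound, give a coalition $Y\subseteq\mathcal K$ the weight $1+\min_{j\in Y}|\mathcal M_j|$. This is at least $1+|\mathcal M_Y|$. Let $\pi(V)$ be the total weight of the members of $V$ minus their smallest weight. Then $\|V\|\le2\pi(V)$ whenever $|V|\ge2$. A merged member inherits the smallest weight of its parts, so

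$$\pi(V)=\pi(V/\mathcal Q)+\sum_{Z\in\mathcal Q}\pi(Z).$$

The processed tasks at each of the $O(\log K)$ levels thus have total size at most $2N$.

In step 3, we maintain the want-set of each block and the sum of the values $v_\alpha$. Intersecting sorted lists of lengths $s$ and $t$ costs $O(1+s+t)$ and reduces the total stored length by at least $\max(s,t)$. All intersections therefore cost $O(N)$. ∎

*Example V.6.* In Example II.1, $\beta$ equals $5$ on pairs, $9/2$ on triples and $13/3$ on $\mathcal K$. For $A=8$, Sweep keeps halving the interval containing $13/3$. It then merges all four clients with this label, so $\alpha^*=5$. The values $F_5(1),\dots,F_5(4)$ are $3,5,5,5$, giving $\mathbf r=(3,2,0,0)$.

## VI. Complexity

It remains to show that Sweep rarely halves an interval. The reason is that a set of positive gain forces many true merges at a slightly larger parameter, even when it is not itself cohesive.

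**Proposition VI.1.** *Let $V$ be settled at $a$, and let $h>0$. Suppose that some disjoint sets, with $s>0$ members in total, all have positive gain at $a+h$. Then*

$$|V|-|\mathcal W_{a+2h}(V)|>s/4.$$

*Proof.* Each of the given sets $S$ has at least two members. By (4),

$$g_{a+2h}(S)>h(|S|-1)\ge h|S|/2.$$

Completing these sets with singletons gives a partition of total gain more than $hs/2$ at $a+2h$. The optimal partition $\mathcal W=\mathcal W_{a+2h}(V)$ does at least as well. On the other hand, $V$ is settled at $a$, so

$$\sum_{X\in\mathcal W}g_{a+2h}(X)=\sum_{X\in\mathcal W}g_a(X)+2h(|V|-|\mathcal W|)\le2h(|V|-|\mathcal W|).$$

Comparing the two bounds proves the claim. ∎

Now set

$$D=\lceil\log_2(4N/\delta)\rceil,\qquad \Lambda=17JD,\qquad B=2^{\lceil\sqrt{\log_2N\,\log_2\Lambda}\rceil}.$$

Then $\Lambda=O(\log^3N)$ and $B=2^{O(\sqrt{\log N\log\log N})}$.

**Proposition VI.2.** *Suppose that no call of FindCand misses. Then Sweep on $n$ members, including its recursive calls, uses maximum flows on $\tilde O(B^2nA)$ arcs in total and $\tilde O(B^2nA)$ additional time.*

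*Proof.* First consider the Steps belonging to one call of Sweep, with initial system $V^0$ of $n$ members. The function $\nu(\alpha)=|\mathcal W_\alpha(V^0)|$ is nonincreasing and at most $n$. When Step$([a,a+h])$ begins, the current system is $V^0/\mathcal W_a(V^0)$.

If this Step halves its interval, then $|U|>n/B$. One of the at most $J$ families therefore covers more than $n/(BJ)$ members. Propositions VI.1 and III.2(c) give

$$\nu(a)-\nu(a+2h)>\frac{n}{4BJ}. \tag{7}$$

For fixed $h$, the left endpoints $a$ are distinct multiples of $h$. Writing the left side of (7) as

$$[\nu(a)-\nu(a+h)]+[\nu(a+h)-\nu(a+2h)]$$

shows that these quantities sum to at most $2n$. So at most $8BJ$ intervals of length $h$ are halved. There are at most $D$ such lengths, and the call has at most $16BJD+1\le B\Lambda$ Steps.

By Proposition V.2, these Steps need $\tilde O(BnA)$ arcs and additional time, including copying and merging. Each Step starts at most one recursive Sweep, on at most $n/B$ members. The immediate recursive calls therefore have at most $\Lambda n$ members in total.

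The recursion has depth at most $\log_BN$, and $\Lambda^{\log_BN}\le B$ by the choice of $B$. Over all depths, the calls have at most $2Bn$ members in total. Summing their costs proves the bound. ∎

We use one external algorithm. A maximum flow and a minimum cut in a network with $m$ arcs and integer capacities at most $U\ge2$ can be computed deterministically in $m^{1+o(1)}\log U$ time [9].

**Theorem VI.3.** *Consider a CDE system as in Section II, given by its want-sets. For every fixed $c>0$, a randomized algorithm runs in $N^{1+o(1)}$ time and, with probability at least $1-N^{-c}$, returns all of the following:*

*(a) a merging tree of $\mathcal K$;*

*(b) the minimum sum-rates $\alpha^\circ$ and $\alpha^*$, a rational strategy attaining $\alpha^\circ$, and an integer strategy attaining $\alpha^*$;*

*(c) for given integer costs $0\le w_j\le N^{O(1)}$, a cheapest integer strategy of sum-rate $\alpha^*$ and a cheapest integer strategy of unrestricted sum-rate.*

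*Proof.* SM gives (a), and the largest label is $\alpha^\circ$. Sort the clients by cost. By Proposition III.1, Rates$(\alpha^\circ)$ and Rates$(\alpha^*)$ give (b) and the first strategy in (c).

For the second strategy, let $C(\alpha)$ be the least cost of a strategy of sum-rate $\alpha$. This function is convex on $[\alpha^\circ,\infty)$, because the constraints (1) are linear. At integer $\alpha$, Rates attains it with an integer strategy. Lowering each rate that exceeds $\max_j|\mathcal M_j|$ to that value preserves (1), so an optimum has sum-rate at most $N^2$. A binary search comparing $C(\alpha)$ with $C(\alpha+1)$ finds it with $O(\log N)$ calls of Rates.

Suppose that FindCand never misses. By Theorem V.4 and Proposition VI.2, SM$(V)$ uses $\tilde O(B^2\|V\|)$ arcs and additional time. By Proposition V.5, the systems passed to SM have total size $\tilde O(N)$. The total number of arcs and the additional time are therefore both

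$$N\cdot2^{O(\sqrt{\log N\log\log N})}.$$

With [9], the running time is $N^{1+o(1)}$. We stop any execution that exceeds this budget.

Finally, consider one top-level Sweep. Its calls at a fixed recursion depth have intervals with disjoint interiors. Each of the fewer than $2A/\delta$ possible intervals is thus handled at most once per depth, and the depth is at most $\log_2N$. Up to the first miss, the whole algorithm calls FindCand at most $N^{O(1)}$ times, with a bound independent of $c_0$. Each call uses fresh randomness. By Proposition V.2, a sufficiently large constant $c_0$ makes the probability of any miss at most $N^{-c}$. ∎

The exponent cannot be lowered. Take three clients with $|\mathcal M_1|=|\mathcal M_2|=a$, and let $\mathcal M_3$ consist of $2a$ other packets. Then $N=4a+3$, and (2) gives $\alpha^*=2a+|\mathcal M_1\cap\mathcal M_2|$. Let the $i$th entry of $\mathcal M_1$ be $2i$, and let that of $\mathcal M_2$ be $2i$ or $2i+1$. Deciding whether $\alpha^*>2a$ computes the OR of $a$ bits. This needs $\Omega(N)$ probes, even with randomization and bounded error.

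The theorem also applies to unweighted hypergraphs. Regard $K\ge2$ vertices as clients and $L$ nonempty hyperedges as packets held by their vertices. Let $|\mathcal W(e)|$ be the number of blocks meeting $e$. By (2), the fractional weak partition connectivity, or strength, is

$$\min_{|\mathcal W|\ge2}\frac{\sum_e(|\mathcal W(e)|-1)}{|\mathcal W|-1}=L-\alpha^\circ.$$

It can therefore be computed exactly, with high probability, in $(KL)^{1+o(1)}$ time for hyperedges of any size.

## VII. Conclusion

Bottom-up merging solves the minimum sum-rate problem exactly, with high probability, in time almost linear in the total length of the want-sets. The same bound covers the hierarchy of coalitions and cheapest integer strategies for polynomially bounded costs.

The proof uses randomness and equal packet sizes. When has-sets are very sparse, $N$ is close to $KL$ although the has-sets have a much shorter description. We do not prove an almost-linear bound in that shorter description, and for graphs the algorithm of [10] remains faster.

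## Appendix A: Proof of Proposition III.1

For intersecting sets $X$ and $Y$, we have $\mathcal M_{X\cup Y}=\mathcal M_X\cap\mathcal M_Y$ and $\mathcal M_{X\cap Y}\supseteq\mathcal M_X\cup\mathcal M_Y$. Hence $v_\alpha$ is submodular on intersecting pairs. Equivalently,

$$g_\alpha(X\cup Y)+g_\alpha(X\cap Y)\ge g_\alpha(X)+g_\alpha(Y). \tag{8}$$

Let $\hat v(X)$ be the minimum of $\sum_{Z\in\mathcal W}v_\alpha(Z)$ over partitions $\mathcal W$ of $X$, with $\hat v(\emptyset)=0$. The Dilworth truncation theorem [17] states that this construction turns a function submodular on intersecting pairs into a submodular function. So the vector (3) satisfies

$$r_X\le\sum_{i\in X}\big(\hat v(X\cap[i])-\hat v(X\cap[i-1])\big)=\hat v(X)\le v_\alpha(X).$$

Its sum is $F_\alpha(K)$. By (2), this equals $\alpha$ for $\alpha\ge\alpha^\circ$ and is less than $\alpha$ otherwise.

Any strategy $\mathbf r'$ of sum-rate $\alpha$ satisfies $r'_{[i]}\le F_\alpha(i)$, by summing its constraints over a partition of $[i]$. Taking $i=K$ shows that $\alpha\ge\alpha^\circ$. Its cost is

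$$w_K\alpha-\sum_{i<K}(w_{i+1}-w_i)\,r'_{[i]},$$

which (3) minimizes because it attains every prefix bound. ∎

## Appendix B: Proof of Proposition III.2

(a) Let $X$ be cohesive, and suppose that it meets blocks $Z_1,\dots,Z_k$ of a partition, with $k\ge2$. Adding these blocks to $X$ one at a time and using (8) gives

$$g_\alpha\Big(\bigcup_iZ_i\Big)\ge g_\alpha(X)+\sum_i\big(g_\alpha(Z_i)-g_\alpha(Z_i\cap X)\big)>\sum_ig_\alpha(Z_i).$$

So every cohesive set lies in one block of every optimal partition. In an optimal partition with the most blocks, every block is cohesive, since otherwise it could be split without loss. Its blocks are therefore exactly the maximal cohesive sets.

(b) The difference between $g_\alpha(X)$ and the total gain of a partition of $X$ into $k\ge2$ blocks has slope $k-1$ in $\alpha$. This proves the first claim. For the second, partition $X$ into $S\cap X$ and singletons. This gives $g_\alpha(X)>g_\alpha(S\cap X)$, and (8) completes the proof.

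(c) By (a), every optimal partition of $V$ is coarser than $\mathcal Q$. Partitions coarser than $\mathcal Q$ correspond to partitions of $V/\mathcal Q$, with the same value of $\sum v_\alpha$. Hence the finest optimal partitions correspond. ∎

## Appendix C: Listing the Difference of Two Want-sets

Concatenate the sorted lists, ending each with its own marker, larger than every packet index. For a string of length $m$, preprocessing in $O(m\log m)$ time gives the length of the longest common prefix of any two suffixes in constant time [18]. Here $m\le nA$.

To compare two lists, start a pointer at the beginning of each and skip their longest common prefix. If both pointers are at markers, stop. Otherwise the smaller current entry belongs to exactly one list. Report it, advance that pointer, and repeat. Each repetition takes constant time and reports a new element of the symmetric difference. Stopping after $R+1$ reports gives the procedure used in Proposition V.2.
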